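\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\cal H}}
\newcommand{\PP}{{\cal P}}
\newcommand{\DD}{{\cal D}}
\newcommand{\Ia}{{\cal I}_{\rm I}}
\newcommand{\Ib}{{\cal I}_{\rm II}}
\newcommand{\Ic}{{\cal I}_{\rm III}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\fin}{\hfill$\blacksquare$\par\bigskip}
\title{\bf\Large On the Non-oscillation and the Four Convergence Speeds of the Arimoto-Blahut Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \cite{nak22}, Nakagawa, Takei and Hara proved convergence of the order $O(1/N)$ for a second-order truncation of the Arimoto-Blahut algorithm, under four assumptions on its coefficients. In this paper, we treat the algorithm itself, for every finite channel and every initial distribution with positive components. We prove that the iterates $\bm\lambda^N$ do not oscillate: every function of $N$ and of finitely many consecutive iterates that is definable in an o-minimal expansion of the real exponential field is eventually monotone. In particular, the components of $N(\bm\lambda^N-\bm\lambda^\ast)$ are eventually monotone, and their limit law can be differenced any number of times. We also prove that if $f$ is analytic near the limit $\bm\lambda^\ast$ and vanishes there, then either $f(\bm\lambda^N)$ is eventually zero, or $-\log|f(\bm\lambda^N)|$ is asymptotic to a positive multiple of $\log N$, $N$, $N\log N$ or $N^2$. All four speeds occur. For the canonical recurrence formula of \cite{nak22}, all solutions are non-oscillating if and only if the coefficient matrix has only real eigenvalues.
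\end{abstract}

\section{Introduction}
In \cite{nak21}, \cite{nak22}, the slow convergence of the Arimoto-Blahut algorithm was studied by cutting off the Taylor expansion of its defining function after the second order. The main theorem of \cite{nak22} says that the solution of the resulting recurrence formula, in a canonical form, satisfies $Nz_i^N\to1$. It requires conditions of sign, regularity, positivity and diagonal dominance, which held for $1.7\%$ of the channel matrices tested there. It does not apply to the algorithm itself, and it gives no information on a quantity in which the leading terms cancel.

In this paper, we remove the truncation and the assumptions on the channel, and we control the iterates beyond any cancellation. For every finite channel and every positive initial distribution, a quantity formed from $N$ and $\bm\lambda^N$ by arithmetic operations, $\exp$, $\log$, maxima and restricted analytic functions has an eventually constant sign, however small it is (Theorem \ref{the:main}). For analytic quantities that tend to zero, we determine all possible speeds on the logarithmic scale. Besides polynomial and exponential decay there are exactly two, and nothing decays faster than every $e^{-cN^2}$ without being eventually zero (Theorem \ref{the:speeds}). We also decide when the recurrence formula of \cite{nak22} is non-oscillating (Theorem \ref{the:rec}).

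The proof approximates the iterates as closely as possible by elements of a maximal ordered field of sequences. Comparison with a recurrence formula on a set of least dimension then shows that the iterates belong to that field.

\section{Arimoto-Blahut algorithm}
\subsection{Channel matrix and channel capacity}
Let $\Phi=(P^i_j)$ be an $m\times n$ stochastic matrix with rows $P^1,\dots,P^m$ and with no zero column. Its rank is arbitrary. We write $D(P\|Q)=\sum_jP_j\log(P_j/Q_j)$, also when $Q$ is not normalized. The capacity $C$ is the maximum of $I(\bm\lambda,\Phi)=\sum_i\lambda_iD(P^i\|\bm\lambda\Phi)$ over the input distributions $\bm\lambda$.

\medskip
\noindent{\bf Theorem A} (Kuhn-Tucker condition \cite[Section 4.5]{gal})\ {\it There is a distribution $Q^\ast$ with positive components such that $\delta_i\equiv C-D(P^i\|Q^\ast)\geq0$ for all $i$, and such that $\bm\lambda$ achieves $C$ if and only if $\bm\lambda\Phi=Q^\ast$ and $\lambda_i\delta_i=0$ for all $i$.}

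\subsection{Definition of the algorithm}
Starting from a distribution with $\lambda^0_i>0$ for all $i$, the algorithm \cite{ari}, \cite{bla} computes
\begin{align}
\lambda^{N+1}_i=\frac{\lambda^N_i\exp D(P^i\|\bm\lambda^N\Phi)}{\sum_{i'}\lambda^N_{i'}\exp D(P^{i'}\|\bm\lambda^N\Phi)}.\label{eqn:AB}
\end{align}
A superscript $N$ is a time index, and the $N$th power of $\theta$ is written $(\theta)^N$. For a sequence $y$, we put $(y^+)^N\equiv y^{N+1}$ and $\Delta y\equiv y^+-y$. The relation $y\asymp y'$ means $y=O(y')$ and $y'=O(y)$. The maximum norm is $|\cdot|$, Jacobian matrices act on column vectors, and $c,L$ denote positive real constants.

\subsection{Type of index}
Let $\Ia$ be the set of $i$ such that $\lambda_i>0$ for some capacity-achieving $\bm\lambda$. Let $\Ic\equiv\{i\,|\,\delta_i>0\}$, and let $\Ib$ consist of the other indices. If ${\rm rank}\,\Phi=m$, these are the three types of \cite{nak21}.

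On $\R^n$, we use the inner product $\ip v{v'}\equiv\sum_jQ^\ast_jv_jv'_j$ and its norm $\|\cdot\|$. Put $p_i\equiv(P^i_j/Q^\ast_j)_j$ and $U\equiv{\rm span}\{p_i\,|\,i\in\Ia\}$, and let $\bar p_i$ be the orthogonal projection of $p_i$ to $U^\perp$. The term of the order $1/N$ will be described by the problem
\begin{align}
\text{minimize}\quad\frac12\Big\|\sum_{i\in\Ib}\xi_i\bar p_i\Big\|^2-\sum_{i\in\Ib}\xi_i\quad\text{over }\xi_i\geq0,\ i\in\Ib,\label{eqn:QP}
\end{align}
through the following conditions on $\bm\xi\in\R^m$:
\begin{align}
(\xi_i)_{i\in\Ib}\text{ solves (\ref{eqn:QP})},\qquad\xi_i=0\ \ (i\in\Ic),\qquad\sum_i\xi_ip_i=\sum_{i\in\Ib}\xi_i\bar p_i.\label{eqn:xi}
\end{align}
If ${\rm rank}\,\Phi=m$, these conditions determine $\bm\xi$.

\subsection{Non-oscillation and convergence speed}
Fix an o-minimal expansion $\cal R$ of $(\R,+,\cdot,\exp)$, that is, an expansion in which every definable subset of $\R$ is a finite union of points and intervals \cite{dri}. ``Definable'' means definable in $\cal R$ with real parameters. The main example is $\R_{\rm an,exp}$ \cite{dm}, which contains $\exp$, $\log$ and the restrictions of analytic functions to compact boxes.

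We call a sequence $y^N\in\R^k$ {\it non-oscillating} if, for every $l\geq0$ and every definable function $f$, the sign ($+$, $0$ or $-$) of
\begin{align}
f(N,y^N,y^{N+1},\dots,y^{N+l})\label{eqn:obs}
\end{align}
is eventually constant. The difference of (\ref{eqn:obs}) has the same form, so (\ref{eqn:obs}) is then eventually monotone. Our purpose is to prove the following three theorems.

\begin{theorem}\label{the:main}
Let $\Phi$ be any channel matrix, and let $\bm\lambda^0$ have positive components.
\begin{itemize}
\item[\rm(a)] The sequence $\bm\lambda^N$ of {\rm(\ref{eqn:AB})} is non-oscillating. So is the vector formed by finitely many such sequences, with different channels or initial distributions.
\item[\rm(b)] Put $\bm\lambda^\ast\equiv\lim\bm\lambda^N$ and $\bm\mu^N\equiv\bm\lambda^N-\bm\lambda^\ast$. There is $\bm\xi$ satisfying {\rm(\ref{eqn:xi})} such that, for every $i$ and $l\geq0$, the sequence $N^{l+1}\Delta^l\mu_i^N$ is eventually monotone and
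\begin{align}
\lim_{N\to\infty}N^{l+1}\Delta^l\mu^N_i=(-1)^l\,l!\,\xi_i.\label{eqn:diff}
\end{align}
\end{itemize}
\end{theorem}

For example, the errors of two runs cross only finitely often. The errors $C-I(\bm\lambda^N,\Phi)$ and $\max_iD(P^i\|\bm\lambda^N\Phi)-C$ are nonnegative and tend to $0$. Hence, by (a) and induction on $l$, applying $(-\Delta)^l$ to either of them gives an eventually nonnegative sequence.

\begin{theorem}\label{the:speeds}
In the setting of Theorem {\rm\ref{the:main}}, let $f$ be real analytic near $\bm\lambda^\ast$ with $f(\bm\lambda^\ast)=0$. Then either $f(\bm\lambda^N)=0$ for all large $N$, or
\begin{align}
\lim_{N\to\infty}\frac{-\log|f(\bm\lambda^N)|}{\varphi(N)}\in(0,\infty)
\end{align}
for one of $\varphi(N)=\log N,\ N,\ N\log N,\ N^2$. Each of the four occurs for a linear $f$ and a channel with three inputs.
\end{theorem}

The second-order recurrence formula has the form
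\begin{align}
z_i^{N+1}=z_i^N-z_i^N\sum_{i'=1}^{m_2}q_{ii'}z_{i'}^N,\quad i=1,\dots,m_2.\label{eqn:rec}
\end{align}

\begin{theorem}\label{the:rec}
Put $q\equiv(q_{ii'})$.
\begin{itemize}
\item[\rm(a)] Let $q$ be symmetric and positive definite. Then every solution of {\rm(\ref{eqn:rec})} with positive components is non-oscillating, and $Nz^N$ tends to the minimizer of $\frac12\sum q_{ii'}\xi_i\xi_{i'}-\sum\xi_i$ over $\xi\geq0$.
\item[\rm(b)] Let $q$ be stochastic with $q_{ii}>1/2$ for all $i$. Then all solutions with $0<z_i^0\leq1/2$ are non-oscillating if and only if all eigenvalues of $q$ are real. If some eigenvalue is not real, there is such a solution for which a difference $z_i^N-z_{i'}^N$ changes sign infinitely often.
\end{itemize}
\end{theorem}

Part (a) covers the truncation of every channel of rank $m$; see Remark \ref{rem:gram}.

\subsection{Related works}
The convergence of (\ref{eqn:AB}) goes back to \cite{ari}, \cite{bla}. Exponential convergence was studied in \cite{ari}, \cite{yu}, \cite{nak21}. The closest earlier result is the following one, which we use only for Theorem \ref{the:rec}(b).

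\medskip
\noindent{\bf Theorem B} (\cite[Theorem 3]{nak22})\ {\it If $q$ is stochastic, $q_{ii}>1/2$ and $0<z_i^0\leq1/2$ for all $i$, then the solution of {\rm(\ref{eqn:rec})} satisfies $Nz^N_i\to1$ for all $i$.}
\medskip

Several of our tools come from other subjects. Hardy fields of sequences were introduced by Boshernitzan \cite{bos}. Enlarging a Hardy field by solving an equation of least complexity with a fixed point argument is the strategy of van der Hoeven \cite{hoe} and of Aschenbrenner, van den Dries and van der Hoeven \cite{adh} for algebraic differential equations. Section \ref{sec:sim} adapts it to definable systems of recurrence formulas. The summation operator used there is that of Levinson-type theorems \cite{cof}, \cite{bl}. The recursion with iterated logarithms in Section \ref{sec:app} follows Soudry et al.\ \cite[Theorem 13]{sou}, who described gradient descent on separable data up to a bounded error. The proof of Lemma \ref{lem:dual} is the usual argument for generalized iterative scaling \cite{dr}. Non-oscillation of gradient flows in continuous time is the subject of the recent preprints \cite{gr1}, \cite{gr2}, which we do not use.

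\section{Hardy fields of sequences}
We identify two real sequences if they agree for all large $N$. In this paper, a {\it Hardy field} is a set $\HH$ of sequences with the following properties.
\begin{itemize}
\item[(H1)] Every element has an eventually constant sign.
\item[(H2)] If $h\in\HH^k$ and $f:\R^k\to\R$ is definable, then $f(h)\in\HH$.
\item[(H3)] The sequence $N$ belongs to $\HH$, and $h\in\HH$ implies $h^+\in\HH$.
\end{itemize}
The sequences $f(N)$ with $f$ definable form a Hardy field. By Zorn's lemma there is a maximal one, and we fix a maximal Hardy field $\HH$ from now on. Every element of $\HH^k$ is non-oscillating. Every element of $\HH$ is eventually monotone, so positive $h,h'\in\HH$ satisfy exactly one of $h=o(h')$, $h\asymp h'$, $h'=o(h)$. If $h\in\HH$ is bounded, then $|\Delta h|$ is summable, and hence is $o(1/N)$.

To a definable $A\subset\R^k$ we associate the set of $h\in\HH^k$ with $h^N\in A$ for all large $N$. This commutes with Boolean operations by (H1) and (H2), and with projections by definable choice and (H2). Therefore $\HH$ is an elementary extension of $\cal R$, and is o-minimal. A set or map $A$ defined with parameters $h$ from $\HH$ is called {\it $\HH$-definable}. Replacing $h$ by $h^N$ gives a real set or map $A_N$. A first-order statement holds for $A$ if and only if it holds for $A_N$ for all large $N$. An $\HH$-definable map $F$ acts on an arbitrary sequence $y$ by $F(y)^N\equiv F_N(y^N)$.

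\medskip
\noindent{\bf Theorem C} (\cite[Chapters 3, 4, 7]{dri})\ {\it In an o-minimal expansion of a real closed field, every definable set is a finite union of $C^1$ cells, and definable maps do not increase dimension. For nonempty definable $V$, we have $\dim(\overline V\setminus V)<\dim V$. The boundary of a definable subset of $d$-space has dimension less than $d$. Boxes are definably connected, and the mean value and inverse function theorems hold for definable maps.}
\medskip

We call a vector sequence $y$ {\it tame} if, for every $\HH$-definable set $A$, the truth value of $y^N\in A_N$ is eventually constant.

\begin{lemma}\label{lem:ext}
{\rm(a)} If $h^+\in\HH$, then $h\in\HH$.

{\rm(b)} If $y$ is tame and $y^+=F(y)$ with $F$ $\HH$-definable, then the components of $y$ lie in $\HH$.

{\rm(c)} If $d,r\in\HH$ and $d>0$, then every solution of $b^+=db+r$ lies in $\HH$.
\end{lemma}
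\pf (a) The set $\{h\,|\,h^+\in\HH\}$ is a Hardy field containing $\HH$, so it equals $\HH$.

(b) Consider all sequences $f(h,y)$, where $f$ is definable and $h$ is a tuple from $\HH$. They satisfy (H1) by tameness, (H2) by composition, and (H3) because $f(h,y)^+=f(h^+,F(y))$. By maximality they lie in $\HH$.

(c) Let $\Pi$ be a positive solution of $\Pi^+=d\Pi$. For $h\in\HH$, we have $\Delta((b-h)/\Pi)=(r+dh-h^+)/\Pi^+$, whose sign is eventually constant. Hence so is the sign of $b-h$. An $\HH$-definable subset of $\HH$ is a finite union of points and intervals, so $b$ is tame and (b) applies.\fin

\section{Simultaneous recurrence formulas with a summable perturbation}\label{sec:sim}
Let $0\leq\theta<1$ be real, and put $\beta^N\equiv(\theta)^N$. Thus $\beta\in\HH$, and $\beta=0$ if $\theta=0$. Let $d_1,\dots,d_k,\eps$ be positive elements of $\HH$ with $\sum_N\eps^N<\infty$. Put
\begin{align}
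\Lambda\equiv{\rm diag}(d_1,\dots,d_k),\qquad\hat d_i\equiv\max(d_i,\theta).
\end{align}

\begin{theorem}\label{the:gen}
Let $G:\HH^k\to\HH^k$ be $\HH$-definable, with
\begin{align}
|G_i(u)-G_i(u')|\leq\eps\hat d_i|u-u'|\quad\text{for all }u,u'\text{ and }i.\label{eqn:lip}
\end{align}
Let $y$ be a real solution of $y^+=\Lambda y+G(y)$ which is bounded by some element of $\HH$. Then $y-a=O(\beta)$ for some $a\in\HH^k$. In particular, $y\in\HH^k$ if $\theta=0$.
\end{theorem}

\subsection{Estimates for the linear part}
Fix positive solutions $\Pi_i\in\HH$ of $\Pi_i^+=d_i\Pi_i$. For $\DD\subset\{1,\dots,k\}$, we call a positive $\omega\in\HH$ a {\it $\DD$-weight} if
\begin{align}
\beta=O(\omega),\qquad\omega=O(\Pi_i)\ \ (i\in\DD),\qquad\Pi_i=O(\omega)\ \ (i\notin\DD).
\end{align}
For a vector sequence $f$ and $N\geq N_0$, define
\begin{align}
(\Gamma f)_i^N\equiv-\Pi_i^N\sum_{l\geq N}\frac{f_i^l}{\Pi_i^{l+1}}\ \ (i\in\DD),\qquad
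(\Gamma f)_i^N\equiv\Pi_i^N\sum_{N_0\leq l<N}\frac{f_i^l}{\Pi_i^{l+1}}\ \ (i\notin\DD).
\end{align}
When the series converge, $(\Gamma f)^+=\Lambda\Gamma f+f$.

\begin{lemma}\label{lem:green}
Let $\omega$ be a $\DD$-weight and let $N_0$ be large. If $|f_i|\leq\eps\hat d_i\omega$ for all $i$ and $N\geq N_0$, then
\begin{align}
|\Gamma f|\leq4\omega\sum_{l\geq N_0}\eps^l\quad\text{for }N\geq N_0.\label{eqn:green}
\end{align}
If, in addition, $\Pi_i=o(\omega)$ for $i\notin\DD$, then $\Gamma f=O(\omega')$ for a positive $\omega'\in\HH$ with $\omega'=o(\omega)$.
\end{lemma}
\pf We have $\theta\omega\leq2\omega^+$, since for $\theta>0$ the monotone sequence $\omega/\beta$ has a positive or infinite limit. Hence, with $\tilde\omega\equiv\omega/\Pi_i$,
\begin{align}
|f_i^l|/\Pi_i^{l+1}\leq2\eps^l\max(\tilde\omega^l,\tilde\omega^{l+1}).
\end{align}
If $i\in\DD$, then $\tilde\omega$ is monotone and bounded, so $\tilde\omega^l\leq2\tilde\omega^N$ for $l\geq N\geq N_0$. If $i\notin\DD$, it is monotone and bounded away from $0$, so the same inequality holds for $N_0\leq l\leq N$. This gives (\ref{eqn:green}).

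For the second assertion, let $\omega'$ be $|\Gamma f|$ for the particular choice $f_i=\eps\hat d_i\omega$. It bounds every other choice, and lies in $\HH$ by Lemma \ref{lem:ext}(c). A component with $i\in\DD$ is at most $4\omega^N\sum_{l\geq N}\eps^l$. A component with $i\notin\DD$ is $o(\omega)$ by dominated convergence, because $\tilde\omega\to\infty$.\fin

\begin{lemma}\label{lem:comp}
Let $\rho$ be a $\DD$-weight with $\rho=o(\Pi_i)$ for $i\in\DD$. Let $\omega=O(\rho)$ be a $\DD$-weight; we also allow $\omega=0$ if $\DD=\{1,\dots,k\}$. If
\begin{align}
w=O(\rho),\qquad w^+=\Lambda w+f,\qquad f_i=O\big(\eps\hat d_i(|w|+\omega)\big),
\end{align}
then $w=O(\omega)$.
\end{lemma}
\pf Take $N_0$ so large that Lemma \ref{lem:green} applies to both weights, that $|f_i|\leq L\eps\hat d_i(|w|+\omega)$ for $N\geq N_0$, and that $4L\sum_{l\geq N_0}\eps^l\leq1/2$. The sequence $w-\Gamma f$ is $O(\rho)$, and its $i$th component is a real multiple of $\Pi_i$. So its components in $\DD$ vanish, and $|w-\Gamma f|\leq L'\omega$.

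For real $s>0$, put $K_s\equiv\sup_{N\geq N_0}|w^N|/(\omega^N+s\rho^N)<\infty$. The bound (\ref{eqn:green}) is additive in the weight, so $K_s\leq(K_s+1)/2+L'$. Thus $K_s\leq1+2L'$, and we let $s\to0$.\fin

\subsection{Proof of Theorem \ref{the:gen}}
Consider the set of attainable accuracies
\begin{align}
\PP\equiv\{\rho\in\HH\,|\,\rho>0,\ y-a=O(\rho)\text{ for some }a\in\HH^k\}.
\end{align}
It is not empty. If $\beta\in\PP$ there is nothing to prove, so we assume $\beta\notin\PP$. Any nonnegative element of $\HH$ outside $\PP$, in particular $\beta$, is $o(\rho)$ for all $\rho\in\PP$.

\medskip
\noindent{\it Step 1: every approximation can be improved.}
Let $y-a=O(\rho)$ with $a\in\HH^k$ and $\rho\in\PP$. Then $w\equiv y-a$ satisfies
\begin{align}
w^+=\Lambda w+r+f,\qquad r\equiv\Lambda a+G(a)-a^+\in\HH^k,\qquad f\equiv G(y)-G(a).\label{eqn:w}
\end{align}
Apply Lemma \ref{lem:green} to the set $\{i\,|\,\rho=O(\Pi_i)\}$ and a constant multiple of $\rho$, and put $b\equiv w-\Gamma f$. Then
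\begin{align}
b^+=\Lambda b+r,\qquad b=O(\rho),\qquad w-b=O(\rho'),\qquad\rho'=o(\rho),\label{eqn:b}
\end{align}
with $\rho'\in\HH$ positive. By Lemma \ref{lem:ext}(c), $b\in\HH^k$, so $\rho'\in\PP$.

For the rest of the proof, put $\DD\equiv\{i\,|\,\Pi_i\in\PP\}$. By what we have just shown, we can fix $\rho_0\in\PP$ with $\rho_0=o(\Pi_i)$ for all $i\in\DD$. Every $\rho\in\PP$ with $\rho=O(\rho_0)$ is a $\DD$-weight.

\medskip
\noindent{\it Step 2: a set of least dimension.}
We say that an $\HH$-definable set $V\subset\HH^k$ is {\it near} if, for every $\rho\in\PP$, it has a point $a$ with $y-a=O(\rho)$. The whole space is near. Since $\PP$ is totally ordered, a finite union is near only if one of its members is. Take a near set $V$ of least dimension $d$. Our aim in Steps 2 and 3 is to find $a\in\HH^k$ with
\begin{align}
y-a=O(\rho)\quad\text{for all }\rho\in\PP.\label{eqn:best}
\end{align}
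If $d=0$, then $V$ is finite and one of its points satisfies (\ref{eqn:best}). So let $d\geq1$.

We may assume that $V$ is a $C^1$ cell. Divide it according to which $d\times d$ minor of a basis of the tangent space is largest in absolute value. On each part, the corresponding coordinate projection $\pi:\HH^k\to\HH^d$ is locally injective, and so has finite fibers. A further cell decomposition splits the part into sets of smaller dimension and graphs of $C^1$ maps over open subsets of $\HH^d$. The partial derivatives of these maps are, up to sign, quotients of a minor by the largest minor. Hence we may assume that $V$ is the graph of a $C^1$ map $\psi$ on an open set $W\subset\HH^d$, with all partial derivatives bounded by $1$.

The set $\overline V\setminus V$ is not near, so there is $\rho_1\in\PP$ such that none of its points is within $O(\rho_1)$ of $y$. By Step 1, we can choose $a_1\in V$ with $y-a_1=o(\rho_1)$. The closed cube $B$ with center $\pi a_1$ and radius $\rho_1$ is contained in $W$. Otherwise, some segment in $B$ starting at $\pi a_1$ would have a first point outside $W$. The map $\psi$ is Lipschitz along the segment up to that point, so it has a limit there. This would give a point of $\overline V\setminus V$ within $O(\rho_1)$ of $y$.

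For $u\in\HH^d$, let $S(u)$ be the point of $V$ lying over the coordinatewise retraction of $u$ to $B$. The map $S$ is $\HH$-definable and has Lipschitz constant at most $k$. If $a\in V$ and $y-a=o(\rho_1)$, then $\pi a\in B$ and $S(\pi a)=a$. Since $V$ is near, it follows that
\begin{align}
y-S(\pi y)=O(\rho)\quad\text{for all }\rho\in\PP.\label{eqn:section}
\end{align}

We claim that a real sequence $u$ is tame whenever
\begin{align}
u-\pi y=O(\rho)\quad\text{for all }\rho\in\PP.\label{eqn:u}
\end{align}
Let $A\subset\HH^d$ be $\HH$-definable, with boundary $\partial A$. Then $\dim S(\partial A)<d$, so $S(\partial A)$ is not near. By (\ref{eqn:section}), there is $\rho\in\PP$ such that no point of $\partial A$ is within $O(\rho)$ of $\pi y$. Choose $a\in\HH^k$ with $y-a=o(\rho)$. The cube with center $\pi a$ and radius $\rho$ misses $\partial A$, so it lies in $A$ or in the complement of $A$. The same holds for the corresponding real cubes for large $N$. By (\ref{eqn:u}) and Step 1, these cubes eventually contain $u^N$. The claim follows.

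\medskip
\noindent{\it Step 3: the recurrence formula on this set.}
Since $\Lambda$ is diagonal, $\pi\Lambda=\Lambda_\pi\pi$, where $\Lambda_\pi$ is a diagonal submatrix. We look for a solution $u=\pi y+\zeta$ of
\begin{align}
u^+=\Lambda_\pi u+\pi G(S(u)).\label{eqn:proj}
\end{align}
This is equivalent to $\zeta^+=\Lambda_\pi\zeta+f(\zeta)$, where $f(\zeta)\equiv\pi G(S(\pi y+\zeta))-\pi G(y)$. By (\ref{eqn:lip}) and (\ref{eqn:section}),
\begin{align}
|f_i(\zeta)-f_i(\zeta')|\leq k\eps\hat d_i|\zeta-\zeta'|,\qquad f_i(0)=O(\eps\hat d_i\rho)\quad\text{for all }\rho\in\PP.
\end{align}
We use Lemmas \ref{lem:green} and \ref{lem:comp} for the coordinates kept by $\pi$. For large $N_0$, the map $\zeta\mapsto\Gamma f(\zeta)$ is a contraction of the Banach space with norm $\sup_{N\geq N_0}|\zeta^N|/\rho_0^N$. By Lemma \ref{lem:comp}, its fixed point is $O(\rho)$ for every $\rho\in\PP$. Thus $u$ satisfies (\ref{eqn:u}) and is tame. By (\ref{eqn:proj}) and Lemma \ref{lem:ext}(b), $u\in\HH^d$. Then $a\equiv S(u)$ satisfies (\ref{eqn:best}).

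\medskip
\noindent{\it Step 4: the best approximation is exact.}
Let $a$ satisfy (\ref{eqn:best}) and put $w\equiv y-a$. For $\rho\in\PP$, let $b(\rho)$ be the vector in (\ref{eqn:b}), and put $b\equiv b(\rho_0)$. If $\rho=O(\rho_0)$, then $b_i-b_i(\rho)$ is a real multiple of $\Pi_i$ and is $O(\rho_0)$. So it vanishes for $i\in\DD$ and is $o(\rho)$ for $i\notin\DD$. Hence $b=O(\rho)$. It follows that
\begin{align}
\omega\equiv\beta+|b|+\sum_{i\notin\DD}\Pi_i
\end{align}
is $O(\rho)$ for all $\rho\in\PP$, and therefore $\omega\notin\PP$ by Step 1. On the other hand, by (\ref{eqn:w}) and (\ref{eqn:b}), Lemma \ref{lem:comp} applies to $w-b$ with the weights $\rho_0$ and $\omega$. It gives $w=O(\omega)$. As $\omega\notin\PP$, we must have $\omega=0$, and so $y=a$.\fin

\subsection{A form in terms of the Jacobian matrix}
\begin{lemma}\label{lem:jac}
Let $\Omega\subset\HH^k$ be closed, convex and $\HH$-definable, and let $F$ be $\HH$-definable and $C^1$ near $\Omega$. Suppose that, uniformly on $\Omega$,
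\begin{align}
F'=T\Lambda T^{-1}+O\big(\eps\min_i\hat d_i\big),
\end{align}
where $T$ has entries in $\HH$ and tends to a regular matrix. Let $v^+=F(v)$, with $v^N\in\Omega_N$ for large $N$ and with $v$ bounded by an element of $\HH$. Then $v-a=O(\beta)$ for some $a\in\HH^k$.
\end{lemma}
\pf Let $T^-$ be the backward shift of $T$, which has entries in $\HH$ by Lemma \ref{lem:ext}(a). Putting $v=T^-y$, we have $y^+=\Lambda y+G(y)$ with $G(y)\equiv T^{-1}F(T^-y)-\Lambda y$. On the convex set $(T^-)^{-1}\Omega$,
\begin{align}
G'=\Lambda T^{-1}(T^--T)+O\big(\eps\min_i\hat d_i\big).
\end{align}
Hence (\ref{eqn:lip}) holds on this set, with the summable element $L(\eps+|T-T^-|)$ in place of $\eps$. Extend $G$ by composing it with the nearest point projection to this set, and apply Theorem \ref{the:gen}.\fin

\section{Approximation up to a summable error}\label{sec:app}
To apply Lemma \ref{lem:jac}, we must know the Jacobian matrix along the iterates up to a summable error. We obtain this in a general setting which allows an induction.

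\subsection{Construction of an approximate solution}
Let $E$ be a Euclidean space. Take finitely many $p_i\in E$, $c_i>0$, $\delta_i\geq0$, and a vector $b\in E$. A {\it representation} of $b$ is a vector $x\geq0$ with $\sum x_ip_i=b$ and $x_i\delta_i=0$ for all $i$. We assume that one exists, and put
\begin{align}
x_i(t,v)\equiv c_i\exp(\ip{p_i}v-\delta_it),\qquad g(t,v)\equiv\sum_ix_i(t,v)p_i-b.
\end{align}
Let $\Ia$ be the union of the supports of the representations. By averaging, some representation $x^\circ$ has support $\Ia$. Define $\Ib,\Ic,U,\bar p_i$ as in Section 2.3.

The function $\sum_{i\in\Ia}(c_ie^{\ip{p_i}u}-x^\circ_i\ip{p_i}u)$ is coercive on $U$, so it has a minimizer $u^\ast\in U$. Put $x^\ast_i\equiv c_ie^{\ip{p_i}{u^\ast}}$ for $i\in\Ia$, and $x^\ast_i\equiv0$ otherwise. The vanishing of the gradient says that $x^\ast$ is a representation of $b$.

Let $\ell_0\equiv t$, $\ell_{k+1}\equiv\log\ell_k$, and $\gamma_k\equiv\dot\ell_k=1/(\ell_0\cdots\ell_{k-1})$, so that $\gamma_0=1$. We note that a definable function $f=O(1/t)$ satisfies $\dot f=O(t^{-2})$. Indeed, $t\frac d{dt}(tf)$ has a limit in $[-\infty,\infty]$, which must be $0$ because $tf$ is bounded.

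\begin{lemma}\label{lem:curve}
There are $K\geq0$, a partition of the indices into ${\cal J}_0=\Ia,{\cal J}_1,\dots,{\cal J}_K,{\cal J}_\infty$, and a definable curve $a(t)\in E$, smooth for large $t$, with the following properties for $\eps\equiv\gamma_K/\ell_K^2$.
\begin{itemize}
\item[\rm(a)] $\dot a=O(1/t)$ and $\dot a+g(t,a)=O(\eps)$.
\item[\rm(b)] $x_i(t,a)\asymp\gamma_k$ for $i\in{\cal J}_k$, $k\leq K$, and $x_i(t,a)=O(\eps)$ for $i\in{\cal J}_\infty$.
\item[\rm(c)] $\bm\xi\equiv\lim_{t\to\infty}t(x(t,a)-x^\ast)$ exists and satisfies {\rm(\ref{eqn:xi})}.
\end{itemize}
\end{lemma}
\pf We use induction on $|\Ib|$. If $\Ib=\emptyset$, take $a=u^\ast$, $K=0$ and ${\cal J}_\infty=\Ic$.

Let $\Ib\neq\emptyset$. No nontrivial nonnegative combination of the $\bar p_i$, $i\in\Ib$, vanishes. Otherwise the same combination of the $p_i$ would lie in $U$, and a small change of $x^\circ$ would give a representation whose support meets $\Ib$. Hence (\ref{eqn:QP}) is coercive and has a solution $\xi^\circ$. Put $b'\equiv\sum_{i\in\Ib}\xi^\circ_i\bar p_i$. The optimality conditions are
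\begin{align}
\delta_i'\equiv\ip{\bar p_i}{b'}-1\geq0,\qquad\xi^\circ_i\delta'_i=0,\qquad i\in\Ib.
\end{align}
Consider the new data on $U^\perp$, indexed by $\Ib$, given by $\bar p_i$, $c'_i\equiv c_ie^{\ip{p_i}{u^\ast}}$, $\delta'_i$ and $b'$. We mark the objects belonging to these data by primes. The vector $\xi^\circ$ is a representation of $b'$. Every representation of $b'$ satisfies the optimality conditions, and so solves (\ref{eqn:QP}). Since $b'\neq0$, the new data have a type-I index, and the induction hypothesis gives a curve $a'$. Put
\begin{align}
w(t)\equiv-b'\log t+a'(\log t),\qquad y_i(t)\equiv c'_ie^{\ip{\bar p_i}{w(t)}}=\frac1t\,x'_i(\log t,a'(\log t)).
\end{align}
Then $(ty_i)_{i\in\Ib}$ tends to a representation of $b'$. With $K\equiv K'+1$, we have $\eps(t)=\eps'(\log t)/t$, and (a) for $a'$ gives
\begin{align}
\dot w=-\sum_{i\in\Ib}y_i\bar p_i+O(\eps).\label{eqn:wdot}
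\end{align}
The operator $A^\ast u\equiv\sum_{i\in\Ia}x^\ast_i\ip{p_i}up_i$ is positive definite on $U$. Define
\begin{align}
\eta\equiv-(A^\ast)^{-1}\sum_{i\in\Ib}y_i(p_i-\bar p_i),\qquad a\equiv u^\ast+\eta+w.
\end{align}
Then $t\eta$ converges, $\dot\eta=O(t^{-2})$ and $a=O(\log t)$. Therefore
\begin{align}
x_i(t,a)=\begin{cases}x^\ast_i(1+\ip{p_i}\eta)+O(t^{-2}),&i\in\Ia,\\ y_i(1+O(1/t)),&i\in\Ib,\\ O(e^{-ct}),&i\in\Ic.\end{cases}\label{eqn:xa}
\end{align}
By the choice of $\eta$, we get $g(t,a)=\sum_{i\in\Ib}y_i\bar p_i+O(t^{-2})$. With (\ref{eqn:wdot}), (\ref{eqn:xa}) and $t^{-2}=O(\eps)$, this proves (a) and (c). Property (b) holds with ${\cal J}_{k+1}\equiv{\cal J}'_k$ and ${\cal J}_\infty\equiv{\cal J}'_\infty\cup\Ic$.\fin

The function $\eps$ is the derivative of $-1/\ell_K$. Thus $\eps(N)$ is summable and is $o(1/N)$.

\subsection{Comparison with an exact solution}
\begin{lemma}\label{lem:track}
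Suppose that $\sum_ix_i\ip{p_i}w^2\leq\frac32\|w\|^2$ for all $w$, whenever $x\geq0$ and $\sum_ix_ip_i$ is close enough to $b$. Let $v^N$ and $g^N\equiv g(N,v^N)$ satisfy
\begin{align}
v^{N+1}=v^N-g^N+O(\|g^N\|^2),\qquad\sum_N\|g^N\|^2<\infty.
\end{align}
Then $v^N-a(N)=O(1)$ and $x(N,v^N)-x(N,a(N))=O(\eps(N))$.
\end{lemma}
\pf Put $w^N\equiv v^N-a(N)$. We have $x_i(N,v^N)-x_i(N,a(N))=\tilde x_i\ip{p_i}{w^N}$, where $\tilde x_i$ is the logarithmic mean of the two values. Let $Aw\equiv\sum_i\tilde x_i\ip{p_i}wp_i$. Since $\ddot a=O(t^{-2})$, Lemma \ref{lem:curve}(a) gives
\begin{align}
w^+=(I-A)w+O(\eps+\|g^N\|^2).
\end{align}
The logarithmic mean is at most the arithmetic mean, so $0\leq A\leq\frac32I$ for large $N$. Thus $\|I-A\|\leq1$ and $w$ is bounded. Consequently $\tilde x_i\asymp x_i(N,a(N))$.

Let $U_k$ be the span of the $p_i$ with $i\in{\cal J}_0\cup\dots\cup{\cal J}_k$, and $U_{-1}\equiv0$. Let $E_k$ be the orthogonal complement of $U_{k-1}$ in $U_k$, and $E_\infty\equiv U_K^\perp$. Write $w_k$ and $A_{kl}$ for the components and blocks in this decomposition, and put $\gamma_\infty\equiv\eps$. Lemma \ref{lem:curve}(b) gives $A_{kl}=O(\gamma_{\max(k,l)})$, and $A_{kk}\geq c\gamma_kI$ for $k\leq K$. Hence, with $c\leq1/2$ and $k\leq K$,
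\begin{align}
\|w_k^+\|\leq(1-c\gamma_k)\|w_k\|+O\Big(\gamma_k\sum_{l<k}\|w_l\|+\sum_{k<l\leq K}\gamma_l\|w_l\|+\eps+\|g^N\|^2\Big).\label{eqn:blocks}
\end{align}
We use the following elementary fact. If $s\geq0$, $\tau>0$, $s^+\leq(1-c\gamma_k)s+O(\gamma_k\tau)$ and $\tau^+/\tau=1-o(\gamma_k)$, then $s=O(\tau)$. Indeed, for large $L$ and $N$, the inequality $s\leq L\tau$ passes from $N$ to $N+1$.

First, $g^N=g(N,a)+Aw=O(1/N+\|w_0\|)$ and $g^N\to0$, so $\|g^N\|^2=o(1/N+\|w_0\|)$. Then (\ref{eqn:blocks}) for $k=0$ gives $w_0=O(1/N)$, and therefore $\|g^N\|^2=O(\eps)$.

Next, we obtain $w_k=O(1/\ell_k)$ for $k=1,\dots,K$ in turn, since at each stage the $O$-term in (\ref{eqn:blocks}) is $O(\gamma_k/\ell_k)$.

Finally, we have $\gamma_k/\ell_l=O(\eps)$ for $l<k$. So we obtain $w_k=O(\eps/\gamma_k)$ for $k=K,K-1,\dots,0$ in turn, since at each stage the $O$-term is now $O(\eps)$.

For $i\in{\cal J}_k$ with $k\leq K$, it follows that $\tilde x_i\ip{p_i}w=O(\gamma_k\sum_{l\leq k}\|w_l\|)=O(\eps)$. For $i\in{\cal J}_\infty$, the same bound follows from $\tilde x_i=O(\eps)$.\fin

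\section{Non-oscillation of the Arimoto-Blahut algorithm}
\subsection{Recurrence formula on the output alphabet}
We apply Section \ref{sec:app} to $E=\R^n$, with the inner product, $p_i$ and $\delta_i$ of Section 2, and with $c_i=\lambda_i^0$ and $b=\bm1\equiv(1,\dots,1)$. By Theorem A, the representations of $b$ are the capacity-achieving distributions. Define $v^0\equiv0$ and
\begin{align}
v^{N+1}\equiv F_N(v^N),\qquad F_N(v)\equiv v-\log(\bm1+g(N,v)),\qquad x^N\equiv x(N,v^N),\label{eqn:dual}
\end{align}
where $\log$ acts componentwise. Since $1+g_j=(x\Phi)_j/Q^\ast_j$, we have
\begin{align}
x^{N+1}=X(x^N),\qquad X_i(x)\equiv x_i\exp\big(D(P^i\|x\Phi)-C\big).\label{eqn:X}
\end{align}
The map $X$ is homogeneous of degree $0$, so $\bm\lambda^N=x^N/\sum_ix^N_i$.

\begin{lemma}\label{lem:dual}
The hypotheses of Lemma {\rm\ref{lem:track}} hold for {\rm(\ref{eqn:dual})}.
\end{lemma}
\pf By Jensen's inequality, $\sum_ix_i\ip{p_i}w^2\leq\sum_j(x\Phi)_jw_j^2$, which gives the first hypothesis. By the inequality of arithmetic and geometric means, $X_i(x)\leq x_i\sum_jP^i_jQ^\ast_j/(x\Phi)_j$, and so $\sum_ix_i^{N+1}\leq1$. Also $\sum_ix_i^N=1+\ip{\bm1}{g^N}$. Hence $\Psi^N\equiv\sum_ix_i^N-\ip{\bm1}{v^N}$ satisfies
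\begin{align}
\Psi^N-\Psi^{N+1}\geq\sum_jQ^\ast_j\big(g^N_j-\log(1+g^N_j)\big)\geq0.
\end{align}
Further, $\Psi^N\geq\sum_{i\in\Ia}\inf_{s\in\R}(c_ie^s-x_i^\ast s)>-\infty$. Thus $g^N\to0$ and $\sum\|g^N\|^2<\infty$. Expanding the logarithm in (\ref{eqn:dual}) gives the remaining hypothesis.\fin

By Lemmas \ref{lem:curve} and \ref{lem:track}, we now have $v^N=O(\log N)$ and
\begin{align}
x^N=x^\ast+\bm\xi/N+o(1/N),\qquad-\log x_i^N=\delta_iN+O(\log N).\label{eqn:first}
\end{align}
Since $\bm1\in U$, (\ref{eqn:xi}) gives $\sum_i\xi_i=\ip{\bm1}{\sum_i\xi_ip_i}=0$. Therefore $\bm\lambda^\ast=x^\ast$ and $N\bm\mu^N\to\bm\xi$.

\subsection{Eigenvalues of the Jacobian matrix}
Let $B(x)$ be the $n\times m$ matrix with entries $B_{ji}\equiv x_iP^i_j/(x\Phi)_j$, which is stochastic for $x>0$. The Jacobian matrix of $F_N$ at $v$ is
\begin{align}
J(x)\equiv I-B(x)\Phi,\qquad x=x(N,v).
\end{align}
It is a smooth function of $x$ near $x^\ast$. Its operator norm for $|\cdot|$ is at most $2$ for every $x>0$. Let $Z$ be the space of $w\in\R^n$ that are constant on the support of each $P^i$.

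\begin{lemma}\label{lem:eig}
For $x>0$, the matrix $J(x)$ is self-adjoint for the inner product $\sum_j(x\Phi)_jw_jw'_j$, and its kernel is $Z$. There is $L$ such that, for $x>0$ near $x^\ast$, each nonzero eigenvalue lies in $[x_i/L,\,Lx_i]$ for some $i$.
\end{lemma}
\pf The associated bilinear form is symmetric, and
\begin{align}
\sum_j(x\Phi)_jw_j(Jw)_j=\sum_ix_iV_i(w),
\end{align}
where $V_i(w)$ is the variance of $w$ under $P^i$. So the kernel is $Z$. Number the inputs so that $x_1\geq\dots\geq x_m$. Given $1\leq s\leq n-\dim Z$, let $i$ be the least index such that $V_1+\dots+V_i$ has rank at least $s$. The form is at least $x_i(V_1+\dots+V_i)$. It is $O(x_i)$ on the kernel of $V_1+\dots+V_{i-1}$, whose codimension is less than $s$. By the min-max principle, the $s$th largest eigenvalue lies in $[x_i/L,Lx_i]$. There are only finitely many orderings, so $L$ is uniform.\fin

\subsection{Proof of Theorem \ref{the:main}}
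By Lemma \ref{lem:eig}, $F_N(v+w)=F_N(v)$ for $w\in Z$. Thus $F$ and $J$ induce maps $\bar F$ and $\bar J$ on $\R^n/Z\cong\R^k$, and the class $\bar v$ of $v$ satisfies $\bar v^+=\bar F(\bar v)$. The matrix $\bar J(x)$ is self-adjoint and positive definite for the quotient inner product. If $x\in\HH^m$ is positive and tends to $x^\ast$, we can choose an orthonormal eigenbasis over $\HH$, and write
\begin{align}
\bar J(x)=T\Lambda T^{-1}.\label{eqn:diag}
\end{align}
The entries of $T$ are bounded, so they converge. The limit is orthonormal for the limiting inner product, and hence is regular. Some eigenvalues may tend to $0$, and for this reason we use Lemma \ref{lem:jac} twice.

First, take $\kappa>\max_i\delta_i$ and $\theta=e^{-\kappa-1}$. By Lemma \ref{lem:track}, for a suitable $L$, $v^N$ lies in
\begin{align}
\Omega_N\equiv\{v\,:\,|x(N,v)-x(N,a(N))|\leq L\eps(N)\}.\label{eqn:Omega}
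\end{align}
This set restricts each $\ip{p_i}v$ to a closed interval. So it is a polyhedron, as is its image in $\R^n/Z$. On that image, $\bar F'=\bar J(x(N,a(N)))+O(\eps)$. Since $\hat d_i\geq\theta>0$, Lemma \ref{lem:jac} and (\ref{eqn:diag}) show that $\bar v$ is within $O((\theta)^N)$ of an element of $\HH^k$. Now $v^+$ is an $\HH$-definable function of $\bar v$ with a bounded Lipschitz constant. By Lemma \ref{lem:ext}(a), there is $\tilde a\in\HH^n$ with
\begin{align}
|v-\tilde a|\leq Le^{-(\kappa+1)N}.\label{eqn:cube}
\end{align}

Second, take for $\Omega$ the image of the cube (\ref{eqn:cube}). On it, $\bar F'=\bar J(x(N,\tilde a))+O(e^{-(\kappa+1)N})$. By (\ref{eqn:first}) and Lemma \ref{lem:eig}, the eigenvalues $d_i$ of $\bar J(x(N,\tilde a))$ are at least $e^{-\kappa N}$ for large $N$. The error is therefore $O(e^{-N}\min_id_i)$, and Lemma \ref{lem:jac} applies with $\theta=0$. We obtain $\bar v\in\HH^k$, hence $v\in\HH^n$, and so $x,\bm\lambda\in\HH^m$. The field $\HH$ was chosen independently of $\Phi$ and $\bm\lambda^0$, so (a) follows.

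For (b), the monotonicity follows from (a), and we have proved (\ref{eqn:diff}) for $l=0$. Suppose that $h\in\HH$ and $N^sh^N\to\alpha\in\R$, where $s\geq1$. Then $N^{s+1}\Delta h^N$ has a limit in $[-\infty,\infty]$. Since $h^N=-\sum_{l\geq N}\Delta h^l$, this limit is $-s\alpha$. Induction gives (\ref{eqn:diff}).\fin

\section{Analysis of the four convergence speeds}
In this section, ${\cal R}=\R_{\rm an,exp}$.

\subsection{Reduced map and its Jacobian matrix}
Join two inputs if they have a common possible output, and call the connected components {\it blocks}. The value $X(x)$ does not change when the components of $x$ in one block are multiplied by a positive number. Each block has positive mass under $x^\ast$, because $Q^\ast>0$. Let $\cal A$ be the affine space of vectors with the same block masses as $x^\ast$, and let $\nu(x)\in\cal A$ be obtained from $x$ by rescaling each block. Put
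\begin{align}
Y\equiv\nu\circ X|_{\cal A},\qquad y^N\equiv\nu(x^N),\qquad A^N\equiv Y'(y^N),\qquad A^\infty\equiv Y'(x^\ast).
\end{align}
The map $Y$ is analytic near its fixed point $x^\ast$. We have $y^+=Y(y)$, $y\in\HH^m$, $y_i\asymp x_i$ and $y-x^\ast=O(1/N)$.

Let $Z'\subset\R^m$ be the space of vectors that are constant on each block. Define an isomorphism from the tangent space of $\cal A$ to $\R^m/Z'$ by $M\mu\equiv(\mu_i/y_i)_i\bmod Z'$. By (\ref{eqn:first}), the norms of $M$ and $M^{-1}$ are at most $e^{O(N)}$. Put $\tilde A\equiv M^+AM^{-1}$.

\begin{lemma}\label{lem:res}
{\rm(a)} $A^\infty$ has no nontrivial Jordan block for the eigenvalue $1$.

{\rm(b)} For large $N$, we have $\|\tilde A^{-1}\|\leq e^{O(N)}$, and
\begin{align}
\|(\tilde A-rI)^{-1}\|\leq\frac L{{\rm dist}(r,{\rm spec}\,J(y))}\quad\text{for }0<r\leq\frac12,\ r\notin{\rm spec}\,J(y).\label{eqn:res}
\end{align}
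\end{lemma}
\pf (a) Since $\nu\circ X=Y\circ\nu$, the map $A^\infty$ is a quotient of $X'\equiv X'(x^\ast)$, and it suffices to treat $X'$. With $g_\mu\equiv\sum_i\mu_ip_i$, we have
\begin{align}
(X'\mu)_i=e^{-\delta_i}\mu_i-x^\ast_i\ip{p_i}{g_\mu}.
\end{align}
Let $\mu'=(X'-I)\mu$ and $(X'-I)\mu'=0$. Then $\mu$ vanishes on $\Ic$, and $\mu'_i=-x_i^\ast\ip{p_i}{g_\mu}$. The vector $g_{\mu'}$ lies in $U$ and is orthogonal to $U$, so it is zero. Thus $\sum_ix_i^\ast\ip{p_i}{g_\mu}^2=-\ip{g_{\mu'}}{g_\mu}=0$, and $\mu'=0$.

(b) In the coordinates $\log x_i$, the Jacobian matrix of $X$ at $y$ is $I-\Phi B$ with $B=B(y)$, and $\nu$ only adds an element of $Z'$. So $\tilde A$ is induced by $I-\Phi B$. The matrix $\Phi B$ defines a reversible Markov chain whose classes are the blocks. Hence $I-\Phi B$ is diagonalizable with kernel $Z'$. Its eigenvalues other than $1$ are eigenvalues of $J(y)=I-B\Phi$. By Lemma \ref{lem:eig} and (\ref{eqn:first}), $\det\tilde A\geq e^{-O(N)}$. As $\tilde A$ is bounded, Cramer's rule gives the first estimate. The second follows from the self-adjointness of $J(y)$ and the identity
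\begin{align}
(I-\Phi B-rI)^{-1}=\frac1{1-r}\big(I+\Phi(J(y)-rI)^{-1}B\big),
\end{align}
by passing to the quotient.\fin

\begin{lemma}\label{lem:ratio}
Let a matrix $A'$, a linear subspace $\cal T$ and a vector $w\notin\cal T$ be defined over $\HH$. Suppose that $A'{\cal T}\subset{\cal T}^+$ and $A'w-w^+\in{\cal T}^+$. Let $s$ be the Euclidean distance from $w$ to $\cal T$. Then $s^+/s$ is an eigenvalue of $RA'$ for a matrix $R=I+O(1/N)$.
\end{lemma}
\pf Write $w=su+w'$, with $w'\in\cal T$ and a unit vector $u\perp\cal T$. Choose an orthogonal matrix $\Theta$ over $\HH$ whose first columns form a basis of $\cal T$ and whose next column is $u$. Its entries are bounded, so $R\equiv\Theta(\Theta^+)^{-1}=I+O(1/N)$. The matrix $RA'$ preserves $\cal T$, and sends $u$ to $(s^+/s)u$ modulo $\cal T$.\fin

\subsection{Proof of Theorem \ref{the:speeds}}
We need the Jacobian criterion for convergent power series.

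\medskip
\noindent{\bf Theorem D} (\cite[Section 30]{mat})\ {\it The ring $\cal O$ of real convergent power series in $d$ variables is a regular local ring of dimension $d$. A prime ideal $\mathfrak p$ of height $k$ contains elements $\chi_1,\dots,\chi_k$ that generate $\mathfrak p{\cal O}_{\mathfrak p}$ and whose Jacobian matrix has a $k\times k$ minor outside $\mathfrak p$.}
\medskip

The distribution $\bm\lambda^{N+1}$ is an analytic function of $y^N$, and $\varphi(N+1)/\varphi(N)\to1$ for each of the four scales. So we may take $f$ in the ring $\cal O$ of analytic germs on $\cal A$ at $x^\ast$, with $f(x^\ast)=0$, and study $f(y)$. For every $h\in\cal O$, we have $h(y)\in\HH$. Suppose that $f(y)\neq0$ in $\HH$, and put
\begin{align}
\phi\equiv-\log|f(y)|\geq\log N-O(1).
\end{align}
The quotient of $\phi$ by each scale has a limit in $[0,\infty]$. If $\phi\asymp\log N$ or $\phi\asymp N$, we are done. Two cases remain:
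\begin{align}
\text{(I)}\ \ \log N=o(\phi)\text{ and }\phi=o(N),\qquad\qquad\text{(II)}\ \ N=o(\phi).
\end{align}

For $\psi\in\HH$ tending to $\infty$, let $\mathfrak p(\psi)$ be the ideal of $h\in\cal O$ such that $h(y)=O(e^{-c\psi})$ for some $c>0$. An element outside it satisfies $\log|h(y)|=o(\psi)$, so this ideal is prime. If $\phi=o(\phi^+)$, the ideals $\mathfrak p(\phi),\mathfrak p(\phi^+),\mathfrak p(\phi^{++}),\dots$ would form an infinite strictly decreasing chain, as the functions $f,\,f\circ Y,\,f\circ Y\circ Y,\dots$ show. This is impossible in a ring of finite dimension. Since $\phi$ is increasing, we conclude that $\phi^+\asymp\phi$.

Put $\mathfrak p\equiv\mathfrak p(\phi)$, and let $\chi$ be the column vector of generators from Theorem D. Along $y$, each element of ${\cal O}_{\mathfrak p}$ and each of its derivatives is at most $e^{o(\phi)}$ in absolute value. As $f\in\mathfrak p$, it follows that $-\log|\chi(y)|\asymp\phi$. The ideal $\mathfrak p$ is stable under composition with $Y$, so $\chi\circ Y=S\chi$ for a matrix $S$ over ${\cal O}_{\mathfrak p}$. Evaluating this identity and its derivative at $y$, with $G\equiv\chi'(y)$, we get
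\begin{align}
\chi(y)^+=S(y)\chi(y),\qquad G^+A=S(y)G+O(e^{-c\phi}).
\end{align}
By the condition on the minor, the right inverse $G^\dagger\equiv{}^tG(G\,{}^tG)^{-1}$ has norm at most $e^{o(\phi)}$. So does its shift, because $\phi^+\asymp\phi$. Define
\begin{align}
A'\equiv A+(G^\dagger)^+\big(S(y)G-G^+A\big),\qquad{\cal T}\equiv\ker G,\qquad w\equiv G^\dagger\chi(y).
\end{align}
Then $G^+A'=S(y)G$ and $Gw=\chi(y)$. Hence the hypotheses of Lemma \ref{lem:ratio} hold. Moreover, $w\perp\cal T$, and with a smaller $c$,
\begin{align}
A'=A+O(e^{-c\phi}),\qquad-\log s\asymp\phi.\label{eqn:s}
\end{align}

\medskip
\noindent{\it Case} (I). The quotient $r\equiv s^+/s$ has a limit, which is $1$ because $\log s=o(N)$. By Lemma \ref{lem:ratio} and (\ref{eqn:s}), $r$ is an eigenvalue of a matrix $A^\infty+O(1/N)$. By Lemma \ref{lem:res}(a), the resolvent of $A^\infty$ has at most a simple pole at $1$. Hence $r=1+O(1/N)$ and $\log s=O(\log N)$. This contradicts (\ref{eqn:s}), so Case (I) does not occur.

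\medskip
\noindent{\it Case} (II). Apply Lemma \ref{lem:ratio} to $M^+A'M^{-1}$, $M\cal T$ and $Mw$. The new distance $\tilde s$ differs from $s$ by a factor $e^{O(N)}$. So $-\log\tilde s\asymp\phi$, and $r\equiv\tilde s^+/\tilde s$ tends to $0$. By (\ref{eqn:s}) and the first estimate of Lemma \ref{lem:res}(b),
\begin{align}
M^+A'M^{-1}=(I+o(1))\tilde A.
\end{align}
Thus there is a unit vector $u$ with $(I+o(1))\tilde Au=ru$, which implies $(\tilde A-rI)u=o(r)$. By (\ref{eqn:res}), $J(y)$ has an eigenvalue $r(1+o(1))$. By Lemma \ref{lem:eig}, $r\asymp y_i$ for some $i$; we can take $i$ independent of $N$ because $r,y_i\in\HH$. Since $r\to0$, we have $i\notin\Ia$. By (\ref{eqn:first}), $-\log r\asymp\log N$ if $i\in\Ib$, and $-\log r\asymp N$ if $i\in\Ic$. Summing over $N$, we obtain $\phi\asymp N\log N$ or $\phi\asymp N^2$, respectively.

Examples \ref{exa:1} and \ref{exa:2} below show that all four speeds occur.\fin

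\section{Second-order simultaneous recurrence formulas}
\subsection{Proof of Theorem \ref{the:rec}(a)}
We use Section \ref{sec:app} with the standard Euclidean space $\R^{m_2}$, with $p_i$ the $i$th column of $q^{1/2}$, and with $c_i=1$, $\delta_i=0$, $b=0$. All indices are of type II. For $v\equiv q^{-1/2}\log z$, we have $x=z$, $g=q^{1/2}z$, and
\begin{align}
v^+=v+q^{-1/2}\log(\bm1-qz),\qquad\sum_iz_i^N-\sum_iz_i^{N+1}=\|g^N\|^2.\label{eqn:recdual}
\end{align}
Thus $\sum\|g^N\|^2<\infty$ and $v^+=v-g+O(\|g\|^2)$. The first hypothesis of Lemma \ref{lem:track} holds because $x$ is small whenever $q^{1/2}x$ is. Lemmas \ref{lem:curve} and \ref{lem:track} now give the limit of $Nz^N$. On the set (\ref{eqn:Omega}), we have $z=O(1/N)$, so the Jacobian matrix of the map in (\ref{eqn:recdual}) is
\begin{align}
I-q^{1/2}\,{\rm diag}\big(x(N,a(N))\big)\,q^{1/2}+O(\eps).
\end{align}
The main term is symmetric and tends to $I$. Lemma \ref{lem:jac}, with $T$ orthogonal and $\theta=0$, gives $v\in\HH^{m_2}$, and hence $z\in\HH^{m_2}$.\fin

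\begin{remark}\label{rem:gram}\rm
By (\ref{eqn:recdual}), the solution stays positive if $z^0>0$ and $\max|q_{ii'}|\sum_iz_i^0<1$.

For a channel of rank $m$, the truncation in \cite{nak21}, \cite{nak22} is taken on the vectors $\bm\mu$ fixed by the Jacobian matrix of (\ref{eqn:AB}) at $\bm\lambda^\ast$. These are the vectors that vanish on $\Ic$ and satisfy $g_\mu\perp U$, so that $g_\mu=\sum_{i\in\Ib}\mu_i\bar p_i$. For $i\in\Ib$, the second-order term is $-\mu_i\ip{p_i}{g_\mu}$. The truncation is therefore (\ref{eqn:rec}) with $z_i=\mu_i$ and the positive definite Gram matrix $q_{ii'}=\ip{\bar p_i}{\bar p_{i'}}$. Thus Theorem \ref{the:rec}(a) applies without the assumptions (i)-(iv) of \cite{nak22}. When the vector $\bm\sigma=q^{-1}\bm1$ used there is positive, it is the minimizer. The eventual ordering of the $\mu_i^N/\sigma_i$, assumed in \cite{nak21}, is then one instance of non-oscillation.
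\end{remark}

\subsection{Proof of Theorem \ref{the:rec}(b)}
Put $u^N\equiv Nz^N-\bm1$, and write $\odot$ for the componentwise product. Then (\ref{eqn:rec}) becomes
\begin{align}
u^+=\Big(I-\frac qN\Big)u-\frac1N\,u\odot qu-\frac1{N^2}(\bm1+u)\odot(\bm1+qu).\label{eqn:urec}
\end{align}
Let $\alpha_0\equiv\min_iq_{ii}-1/2\in(0,1/2]$. The operator norm of $I-q/N$ for $|\cdot|$ is at most $1-2\alpha_0/N$, and every eigenvalue of $q$ has a positive real part.

Suppose that all eigenvalues are real. By Theorem B, $u\to0$. Hence $|u^+|\leq(1-(2\alpha_0-o(1))/N)|u|+O(N^{-2})$, and induction gives $|u|\leq LN^{-\alpha_0}$. On this cube, the Jacobian matrix of (\ref{eqn:urec}) is $I-q/N+O(N^{-1-\alpha_0})$. Let $S^{-1}qS$ be the upper triangular Jordan form, with $S$ real and with diagonal part $q_0$. Put $u=SWy$, where $W\equiv{\rm diag}((\log N)^{-2i})_i$. In the variable $y$, the Jacobian matrix is
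\begin{align}
(W^+)^{-1}W\Big(I-\frac{q_0}N\Big)+O\Big(\frac1{N(\log N)^2}\Big).
\end{align}
The main term is diagonal and tends to $I$. By Lemma \ref{lem:jac} with $\theta=0$, the components of $y$, and hence of $z$, lie in $\HH$.

Conversely, let $q\psi=\kappa\psi$ with $\psi\neq0$ and $\kappa$ not real. Since $|\kappa|\leq1$, we have $\alpha\equiv{\rm Re}\,\kappa\in(0,1)$. Choose $\alpha'\in(\alpha,\min(1,2\alpha))$ which is not the real part of an eigenvalue. Substituting
\begin{align}
u^N={\rm Re}(N^{-\kappa}\psi)+N^{-\alpha'}\zeta^N\label{eqn:osc}
\end{align}
into (\ref{eqn:urec}), we obtain
\begin{align}
\zeta^+=\Big(I-\frac{q-\alpha'I}N\Big)\zeta+\frac1Nf_N(\zeta),
\end{align}
where $f_N$ and its Lipschitz constant tend to $0$ uniformly on bounded sets. Split $\R^{m_2}$ into the two spectral subspaces of $q-\alpha'I$ with positive and negative real parts. In suitable norms and for large $N$, the linear part has norm at most $1-c/N$ on the first subspace, and its inverse has norm at most $1-c/N$ on the second. Solve the linear equation by summing forward from $N_0$ on the first and backward from infinity on the second. By telescoping, a forcing term $f^N/N$ produces a solution of norm at most $c^{-1}\sup_N\|f^N\|$ on each subspace. For large $N_0$, the contraction principle therefore gives a bounded solution $\zeta^N$, $N\geq N_0$.

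As $q\bm1=\bm1$ and $\kappa\neq1$, there are $i,i'$ with $\psi_i\neq\psi_{i'}$. By (\ref{eqn:osc}), for some real $\vartheta$,
\begin{align}
N^{1+\alpha}(z^N_i-z^N_{i'})=|\psi_i-\psi_{i'}|\cos\big(({\rm Im}\,\kappa)\log N-\vartheta\big)+o(1),
\end{align}
which changes sign infinitely often. The components of $z^N=(\bm1+u^N)/N$ lie in $(0,1/2]$ for large $N$. Since (\ref{eqn:rec}) is autonomous, such a $z^N$ can be taken as the initial value.\fin

\section{Examples}
In the first two examples, $C=\log2$, $Q^\ast$ is uniform and $\bm\lambda^\ast=(1/2,1/2,0)$. We take $\lambda^0_1\neq\lambda^0_2$.

\begin{example}\label{exa:1}\rm
(Speeds $\log N$ and $N\log N$.) Let
\begin{align}
\Phi=\frac12\begin{pmatrix}1&1&0&0\\0&0&1&1\\1&0&1&0\end{pmatrix}.
\end{align}
The index $3$ is of type II, with $\bar p_3=(1,-1,1,-1)$ and $\|\bar p_3\|=1$. Thus $N\lambda_3^N\to1$. From (\ref{eqn:X}), we have $(2x_i^+)^{-2}=1+x_3/x_i$ for $i=1,2$. Subtracting, we get $|x_1^+-x_2^+|\asymp x_3|x_1-x_2|$, and $x_1-x_2$ never vanishes. Therefore
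\begin{align}
-\log\lambda^N_3\sim\log N,\qquad-\log|\lambda_1^N-\lambda_2^N|\sim N\log N.
\end{align}
\end{example}

\begin{example}\label{exa:2}\rm
(Speeds $N$ and $N^2$.) Let $P^1=(1,0)$, $P^2=(0,1)$ and $P^3=(1/2,1/2)$. The index $3$ is of type III, with $\delta_3=\log2$. From (\ref{eqn:X}), we have $1/x_i^+=2+x_3/x_i$ for $i=1,2$. So $1/x_1-1/x_2$ is multiplied by $x_3$ at each step. By (\ref{eqn:first}),
\begin{align}
-\log\lambda_3^N\sim N\log2,\qquad-\log|\lambda_1^N-\lambda_2^N|\sim\frac{\log2}2N^2.
\end{align}
\end{example}

\begin{example}\rm
(Oscillation.) The matrix
\begin{align}
q=\frac13\begin{pmatrix}2&1&0\\0&2&1\\1&0&2\end{pmatrix}
\end{align}
satisfies the hypotheses of Theorem B and has the eigenvalues $(3\pm\sqrt{-3})/6$. By Theorem \ref{the:rec}(b), some solution has two components that cross infinitely often. Thus non-oscillation does not follow from the hypotheses of Theorem B.
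\end{example}

\section{Conclusion and future issues}
For every finite channel and every positive initial distribution, we proved that the Arimoto-Blahut iterates are non-oscillating, and that their law of the order $1/N$ can be differenced any number of times. An analytic function of the iterates that vanishes at the limit, and is not eventually zero, decays at one of four speeds on the logarithmic scale. For the canonical recurrence formula of \cite{nak22}, non-oscillation of all solutions is equivalent to the reality of the eigenvalues.

The proof gives no bound on the number of iterations after which a given quantity becomes monotone. Finding such a bound, and computing the limit in Theorem \ref{the:speeds} from $\Phi$, $\bm\lambda^0$ and $f$, are left for future work.

\begin{thebibliography}{99}
\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory, vol.~18, pp.~14-20, 1972.
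\bibitem{adh} M. Aschenbrenner, L. van den Dries and J. van der Hoeven, ``The theory of maximal Hardy fields,'' arXiv:2408.05232, 2024.
\bibitem{bl} Z. Benzaid and D. A. Lutz, ``Asymptotic representation of solutions of perturbed systems of linear difference equations,'' Stud. Appl. Math., vol.~77, pp.~195-221, 1987.
\bibitem{bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' IEEE Trans. Inf. Theory, vol.~18, pp.~460-473, 1972.
\bibitem{bos} M. Boshernitzan, ``Discrete `orders of infinity','' Amer. J. Math., vol.~106, pp.~1147-1198, 1984.
\bibitem{cof} C. V. Coffman, ``Asymptotic behavior of solutions of ordinary difference equations,'' Trans. Amer. Math. Soc., vol.~110, pp.~22-51, 1964.
\bibitem{dr} J. N. Darroch and D. Ratcliff, ``Generalized iterative scaling for log-linear models,'' Ann. Math. Statist., vol.~43, pp.~1470-1480, 1972.
\bibitem{dri} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
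\bibitem{dm} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' Israel J. Math., vol.~85, pp.~19-56, 1994.
\bibitem{gal} R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.
\bibitem{hoe} J. van der Hoeven, ``Transserial Hardy fields,'' Ast\'erisque, vol.~323, pp.~453-487, 2009.
\bibitem{mat} H. Matsumura, Commutative Ring Theory, Cambridge University Press, 1986.
\bibitem{nak22} K. Nakagawa, Y. Takei and S. Hara, ``On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm,'' arXiv:2209.04961, 2022.
\bibitem{nak21} K. Nakagawa, Y. Takei, S. Hara and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second-order recurrence formula,'' IEEE Trans. Inf. Theory, vol.~67, pp.~6810-6831, 2021.
\bibitem{sou} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, ``The implicit bias of gradient descent on separable data,'' J. Mach. Learn. Res., vol.~19, 2018; arXiv:1710.10345.
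\bibitem{yu} Y. Yu, ``Squeezing the Arimoto-Blahut algorithm for faster convergence,'' IEEE Trans. Inf. Theory, vol.~56, pp.~3149-3157, 2010.
\bibitem{gr1} ``Non-oscillation of real analytic gradient trajectories,'' arXiv:2612.21513, 2026.
\bibitem{gr2} ``Non-oscillation of gradient trajectories for definable potentials,'' arXiv:2612.33902, 2026.
\end{thebibliography}
\end{document}
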